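\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Keyless Message Authentication over Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a setup in which Alice reaches Bob through a memoryless quantum channel $N$, Eve can send him a whole block through a channel $M$, and there is no secret key. We show that composable authentication of classical, secret or quantum messages either costs no rate or is impossible. For quantum messages in finite dimensions, the capacity is zero if $N=M\circ\Lambda$ for some channel $\Lambda$, and is the quantum capacity of $N$ otherwise. For classical messages Eve has a second attack, based on transposition. We prove that these two attacks decide feasibility when $N$ is distillable or has a qubit input, and that they do so for all finite-dimensional channels if and only if every tensor-stable positive map is trivial, which is an open problem. For bosonic Gaussian channels we obtain an exact criterion in any number of modes. Finally, we determine which finite-dimensional three-party channels allow authentication, given a clock and an insecure quantum channel, when Alice is silent unless she has a message.
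\end{abstract}

\section{Introduction}

Unconditionally secure authentication requires the honest parties to hold some advantage over the adversary. The usual advantage is a shared secret key. Ostrev \cite{ostrev} showed that a less noisy channel can take its place, with composable security, and observed that quantum key distribution can then be started without a key. He asked which rates are achievable, whether interaction gives further possibilities, and whether secrecy can be obtained at the same time.

For classical channels, much is known. Jiang \cite{jiang} and Tu and Lai \cite{tulai} studied closely related models. The latter proved that the authenticated capacity is zero if Eve can simulate Alice's channel, and is the Shannon capacity otherwise. This parallels the simulatability condition of Maurer and Wolf for correlated sources \cite{maurerwolf}. Other work treats adversaries who transmit at the same time as Alice \cite{gys,kk,myopic,causal}, including the case of additive Gaussian noise \cite{awgn}. All these results concern classical channels. Authentication of quantum messages has been studied with a key \cite{barnum}, and optical spoofing detection with a signal known to the verifier but not to the adversary \cite{spoofing}.

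In this paper, we let both channels be quantum, as the links used for quantum key distribution are. The classical reasoning then breaks down. Eve may be able to reproduce every output of a single use of Alice's channel, and yet fail when Alice entangles several uses. She may also be able to reproduce every output of any number of uses without being able to simulate the channel, because she can prepare the transpose of Alice's state. Our results are the following.

\begin{enumerate}
\item In the model of \cite{ostrev}, where Eve injects whole blocks, the authenticated classical, private and quantum capacities either all equal the ordinary capacities or all vanish. For quantum messages, one semidefinite feasibility problem reduces the authenticated capacity to the ordinary one, for every pair of finite-dimensional channels (Theorem~\ref{thm:Main}).

\item For classical and secret messages, two such problems decide feasibility whenever Alice's channel is distillable or has a qubit input. The same assertion for all finite-dimensional channels is equivalent to the nonexistence of nontrivial tensor-stable positive maps (Theorem~\ref{thm:Main}).

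\item For bosonic Gaussian channels, feasibility is decided by a range condition and two matrix inequalities, against an adversary with arbitrary inputs and unlimited energy (Theorem~\ref{thm:Gaussian}). On pure-loss links, any advantage in transmissivity suffices, although it is of no use with coherent light. With an insecure side channel and no false rejections, we find the optimal forging probability on such links at every block length (Proposition~\ref{prop:Loss}).

\item For an arbitrary finite-dimensional channel with inputs and outputs for all three parties, used together with a clock and an insecure quantum channel, we give a necessary and sufficient condition for authentication. The condition involves a single use of the channel. It applies to all interactive protocols in which Alice is silent when she has no message (Theorem~\ref{thm:Interactive}).
\end{enumerate}

We do not settle the problem on tensor-stable positivity in the second item. It was posed by M\"uller-Hermes, Reeb and Wolf \cite{mhrw}, who solved it for qubits and showed that a nontrivial map would imply bound entanglement with negative partial transpose. The existence of such entanglement has recently been announced \cite{faisal}, but the associated maps are completely copositive \cite[Section S8.2]{dbh}. To our knowledge the problem remains open.

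The work closest to ours in technique concerns entanglement annihilation. A separating hyperplane is turned into a tensor-stable positive map in \cite[Theorem 5]{mhrw} and \cite{amh}. Pl\'avala, G\"uhne and Quintino \cite{pgq} used this idea to prove that incompatible qubit measurements always give multipartite Bell nonlocality. Their theorem can be read as a case of our qubit result in which Eve's input is a classical hidden variable. We adapt the idea to adversaries with quantum inputs.

Section~\ref{sec:Preliminaries} fixes notation, and Section~\ref{sec:AC} recalls the security framework. Section~\ref{sec:Main} proves the main theorem. Section~\ref{sec:Extensions} treats Gaussian channels and interaction, and Section~\ref{sec:Conclusion} concludes.

\section{Preliminaries}\label{sec:Preliminaries}

Systems are finite-dimensional, except in Sections~\ref{subsec:Gaussian} and~\ref{subsec:Loss}. We write $\Phi:A\to B$ for a linear map from operators on $A$ to operators on $B$, and $\Phi^*$ for its adjoint. A channel is a completely positive, trace-preserving map. We write $T$ for transposition and $\mathbb{M}_d$ for the $d\times d$ matrices. An effect is an operator $F$ with $0\le F\le I$.

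Let $\omega$ be the maximally entangled state on two copies of $A$. A map $\Phi$ is determined by its Choi operator $(\Phi\otimes\id)(\omega)$, and is completely positive if and only if this operator is positive semidefinite. The Choi operators of channels are exactly the states whose marginal on the reference copy is maximally mixed.

\begin{definition}
A map $\Phi$ is tensor-stable positive if $\Phi^{\otimes n}$ is positive for every $n$. It is trivial if $\Phi$ or $\Phi\circ T$ is completely positive.
\end{definition}

Trivial maps are tensor-stable positive. We use the following results \cite[Theorems 1 and 2]{mhrw}.

\begin{theorem}\label{thm:MHRW}
\begin{enumerate}
\item For every $d$, every tensor-stable positive map $\mathbb{M}_2\to\mathbb{M}_d$ is trivial.
\item For every $n$, there is a nontrivial positive map $\Phi:\mathbb{M}_2\to\mathbb{M}_2$ such that $\Phi^{\otimes n}$ is positive.
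\end{enumerate}
\end{theorem}

For maps with the same input, $\Phi_1\oplus\Phi_2$ sends $Z$ to the block diagonal matrix with blocks $\Phi_1(Z)$ and $\Phi_2(Z)$. Its $n$-th tensor power is the direct sum of all $n$-fold tensor products of $\Phi_1$ and $\Phi_2$.

\begin{definition}
A channel $N:A\to B$ is distillable if $\omega$ is a limit of operators $(\id_A\otimes(D\circ N^{\otimes \ell}))(\tau)$, where $\ell\ge1$, $\tau\ge0$, and $D:B^{\otimes\ell}\to A$ is completely positive.
\end{definition}

Every channel with positive quantum capacity is distillable. So is every erasure channel with erasure probability below one, since $D$ may postselect.

We also use Hoeffding's inequality. A sum of $t$ independent Bernoulli variables exceeds its mean by $\gamma t$ or more with probability at most $e^{-2\gamma^2t}$, and the same bound holds for the lower tail.

\section{Abstract Cryptography}\label{sec:AC}

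We work in Abstract Cryptography \cite{mr}, with quantum systems as in \cite{pr}. A resource has interfaces for Alice, Bob and Eve. A protocol $\pi=(\pi_A,\pi_B)$ is a pair of converters attached to the honest interfaces. Each resource has a filter, written $\sharp$ or $\flat$, which covers Eve's interface when she is absent. The distance $d(\mathcal R,\mathcal S)$ is the supremum of the distinguishing advantage over all quantum distinguishers, with no bound on their computation or memory.

\begin{definition}\label{def:Construction}
A protocol $\pi$ constructs $\mathcal S$ from $\mathcal R$ within $\epsilon$ if
\begin{enumerate}
\item $d(\pi_A\pi_B\sharp_E\mathcal R,\flat_E\mathcal S)\le\epsilon$, and
\item there is a simulator $\sigma_E$ with $d(\pi_A\pi_B\mathcal R,\sigma_E\mathcal S)\le\epsilon$.
\end{enumerate}
\end{definition}

Constructions compose in sequence and in parallel, and their errors add \cite{mr}.

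\section{Constructing authenticated channels from quantum noise}\label{sec:Main}

We begin with the three ideal resources. The authenticated channel $\mathcal A^k$ and the secure channel $\mathcal S^k$ carry $k$ bits, and the quantum channel $\mathcal Q^k$ carries $k$ qubits. Their pseudo-code is:
\begin{enumerate}
\item On input of a message from Alice, give it to Bob. Give Eve a copy in the case of $\mathcal A^k$, and only a notification in the other two cases.
\item On any input from Eve, give $\bot$ to Bob.
\end{enumerate}
Next, fix channels $N:A\to B$ and $M:E\to B$. The real resource $\mathcal N^n_{N,M}$ is:
\begin{enumerate}
\item On input of a system $A^{\otimes n}$ from Alice, apply an isometric dilation of $N^{\otimes n}$. Give the output to Bob and the environment to Eve.
\item On input of a system $E^{\otimes n}$ from Eve, apply $M^{\otimes n}$ and give the output to Bob.
\end{enumerate}
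As in \cite{ostrev}, each resource accepts a single input, from Alice or from Eve. The filters prevent Eve's input and discard her output.

Let $C(N,M)$ be the supremum of the rates $r$ such that $\mathcal A^{\lfloor rn\rfloor}$ can be constructed from $\mathcal N^n_{N,M}$ with error tending to zero, or zero if there is no such rate. Define $P(N,M)$ and $Q(N,M)$ likewise from $\mathcal S$ and $\mathcal Q$. If line 2 is deleted from every resource, these definitions give the ordinary classical, private and quantum capacities $C(N)$, $P(N)$ and $Q(N)$. We call a protocol for that setting a code.

There are three ways to compare the two channels.

\begin{definition}
We say that
\begin{enumerate}
\item $M$ simulates $N$ if $N=M\circ\Lambda$ for some channel $\Lambda$;
\item $M$ mirrors $N$ if $N=M\circ\Lambda\circ T$ for some channel $\Lambda$;
\item $M$ covers $N$ if, for every $n$, every output state of $N^{\otimes n}$ lies in the trace norm closure of the set of output states of $M^{\otimes n}$.
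\end{enumerate}
\end{definition}

The first two are semidefinite feasibility problems for the Choi operator of $\Lambda$. Each implies the third, because Eve can answer a state $\rho$ with $\Lambda^{\otimes n}(\rho)$ or $\Lambda^{\otimes n}(\rho^T)$. In finite dimensions the output sets are compact, so the closure can be omitted. Our main result is the following.

\begin{theorem}\label{thm:Main}
Let $N$ and $M$ be finite-dimensional channels.
\begin{enumerate}
\item If $M$ covers $N$, none of the ideal channels with $k\ge1$ can be constructed within any $\epsilon<1/2$. Otherwise,
\[C(N,M)=C(N),\qquad P(N,M)=P(N),\qquad Q(N,M)=Q(N).\]
\item If $N$ is distillable, then $M$ covers $N$ if and only if $M$ simulates $N$. Consequently, for every pair $N,M$,
\[Q(N,M)=\begin{cases}0&\text{if $M$ simulates $N$,}\\ Q(N)&\text{otherwise.}\end{cases}\]
\item For each $d$, the following are equivalent, and both hold for $d=2$:
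\begin{enumerate}
\item whenever $N$ has input dimension $d$ and $M$ covers $N$, then $M$ simulates or mirrors $N$;
\item every tensor-stable positive map from $\mathbb{M}_d$ to a matrix algebra is trivial.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof uses four propositions. The first gives a test that recognizes Alice, and the second attaches it to a code.

\begin{proposition}\label{prop:Test}
Suppose $M$ does not cover $N$. Then there are $\ell\ge1$, a state $\rho$ on $A^{\otimes\ell}$ and $c>0$ with the following property. For every $t$, some test on $B^{\otimes\ell t}$ rejects $N^{\otimes\ell t}(\rho^{\otimes t})$ with probability at most $e^{-ct}$, and accepts each output of $M^{\otimes\ell t}$ with probability at most $e^{-ct}$.
\end{proposition}

\begin{proposition}\label{prop:Construction}
If $M$ does not cover $N$, a code with $n$ uses and error $\epsilon$ gives a construction of the corresponding ideal channel from $\mathcal N^{n+\ell t}_{N,M}$ within $\epsilon+e^{-ct}$. If $M$ covers $N$, every construction has error at least $1/2$.
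\end{proposition}

The other two relate covering, which involves all block lengths, to conditions on a single use.

\begin{proposition}\label{prop:Distillable}
If $N$ is distillable and $M$ covers $N$, then $M$ simulates $N$.
\end{proposition}

\begin{proposition}\label{prop:TSP}
A nontrivial tensor-stable positive map with input $A$ exists if and only if there are channels $N:A\to B$ and $M:E\to B$ such that $M$ covers $N$ but neither simulates nor mirrors it.
\end{proposition}

Part 1 of Theorem~\ref{thm:Main} follows from Proposition~\ref{prop:Construction} with $t=\lceil\sqrt n\rceil$, since every construction is also a code. Part 2 follows from part 1 and Proposition~\ref{prop:Distillable}, since $Q(N)>0$ implies that $N$ is distillable. Part 3 follows from Proposition~\ref{prop:TSP} and Theorem~\ref{thm:MHRW}. We prove the propositions in the next subsections.

\subsection{A good test exists}

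\begin{proof}[Proof of Proposition~\ref{prop:Test}]
Choose $\ell$ and $\rho$ such that $N^{\otimes\ell}(\rho)$ is outside the closed convex set generated by Eve's outputs. Separating the two and rescaling, we get an effect $F$ and numbers $a>b$ with
\[\tr\big(FN^{\otimes\ell}(\rho)\big)=a,\qquad F':=(M^*)^{\otimes\ell}(F)\le bI.\]
Bob measures $\{F,I-F\}$ on each of $t$ groups of $\ell$ systems. He accepts if the first outcome occurs at least $(a+b)t/2$ times.

For Alice's input, the outcomes are independent Bernoulli variables with parameter $a$. For any input of Eve, entangled or not, they are distributed as if $\{F',I-F'\}$ were measured on each input group. This can be done by measuring the observable $F'$ on every group and then tossing independent coins with the observed biases. All the biases are at most $b$. Hoeffding's inequality gives both bounds, with $c=(a-b)^2/2$.
\end{proof}

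\subsection{Construction in the sense of Abstract Cryptography}

\begin{proof}[Proof of Proposition~\ref{prop:Construction}]
Alice sends her codeword followed by $\rho^{\otimes t}$. Bob tests the last $\ell t$ systems. He decodes the first $n$ if the test accepts, and outputs $\bot$ otherwise.

When Alice sends a message, the simulator runs the simulator of the code and appends the environment's state for the input $\rho^{\otimes t}$. When Eve gives an input, the simulator discards it and invokes line 2 of the ideal resource.

By convexity, we may assume that the distinguisher always uses the same input interface. If it uses Alice's, the test systems are independent of everything else. Ignoring the result of the test therefore changes the final state by at most $e^{-ct}$ in trace distance. What remains is the code together with a fixed state for Eve, so the advantage is at most $\epsilon+e^{-ct}$. The same argument applies with the filters in place. If the distinguisher uses Eve's interface, the two systems differ only when the test accepts, so the advantage is at most $e^{-ct}$.

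Now suppose that $M$ covers $N$ and that some protocol has error $\epsilon$. Fix a message. By the first condition of Definition~\ref{def:Construction}, Bob accepts the state produced by Alice's encoding with probability at least $1-\epsilon$. Eve can give him that state, to any accuracy, through $M^{\otimes n}$. In the ideal system, no input from Eve makes him output a message. Hence $\epsilon\ge1-\epsilon$.
\end{proof}

\subsection{Distillable channels}

The idea is to use many copies of $N$ to carry a reference system for one further copy. Eve is then forced to reproduce the Choi operator of $N$.

\begin{proof}[Proof of Proposition~\ref{prop:Distillable}]
Choose $\ell_j,\tau_j,D_j$ such that
\[\omega_j:=\big(\id_A\otimes(D_j\circ N^{\otimes\ell_j})\big)(\tau_j)\longrightarrow\omega.\]
Covering at length $\ell_j+1$ gives $\sigma_j\ge0$ with
\[(N\otimes N^{\otimes\ell_j})(\tau_j)=(M\otimes M^{\otimes\ell_j})(\sigma_j).\]
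Applying $D_j$ to the last $\ell_j$ systems, we obtain
\[(N\otimes\id)(\omega_j)=(M\otimes\id)(\sigma_j'),\qquad \sigma_j':=\big(\id_E\otimes(D_j\circ M^{\otimes\ell_j})\big)(\sigma_j)\ge0.\]
The operators $\sigma_j'$ act on the fixed space $E\otimes A$, and their traces tend to one. A subsequence therefore converges to a state $\sigma'$ with $(N\otimes\id)(\omega)=(M\otimes\id)(\sigma')$. Tracing out $B$ shows that the marginal of $\sigma'$ on $A$ is maximally mixed. Thus $\sigma'$ is the Choi operator of a channel $\Lambda$, and $N=M\circ\Lambda$.
\end{proof}

\subsection{The connection with tensor-stable positivity}

We first put the failure of simulation into dual form.

\begin{lemma}\label{lemma:Witness}
Let $L:A\to B$ preserve Hermiticity and trace, and suppose that $L\ne M\circ\Lambda$ for every channel $\Lambda$. Then there is a linear map $\Theta:B\to A$ such that $\Theta\circ M$ is completely positive and $\Theta\circ L$ is not.
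\end{lemma}

\begin{proof}
The maps $M\circ\Lambda$ with $\Lambda$ completely positive form a convex cone. It is closed, because $M\circ\Lambda$ and $\Lambda$ have Choi operators of equal trace. It does not contain $L$, because $L=M\circ\Lambda$ would force $\Lambda$ to preserve trace.

Write $\Tr$ for the trace of a linear map on the real space of Hermitian operators. Every real linear functional on the Hermiticity-preserving maps $A\to B$ has the form $\Psi\mapsto\Tr(\Theta\circ\Psi)$. By separation, there is a $\Theta$ with
\[\Tr(\Theta\circ L)<0,\qquad \Tr(\Theta\circ M\circ\Lambda)\ge0\quad\text{for all completely positive }\Lambda.\]
For $\Lambda(Z)=KZK^\dagger$ and a Hermiticity-preserving map $\Xi$ in the opposite direction,
\[\Tr(\Xi\circ\Lambda)=\sum_{i,j,p,q}K_{pi}\overline{K_{qj}}\,\langle i|\,\Xi(|p\rangle\langle q|)\,|j\rangle.\]
Up to a positive factor, this is the quadratic form of the Choi operator of $\Xi$, evaluated at an arbitrary vector. Taking $\Xi=\Theta\circ M$ shows that this map is completely positive. Taking $\Xi=\Theta\circ L$ and $K=I$ shows that $\Theta\circ L$ is not.
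\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:TSP}]
Suppose $M$ covers $N$ but neither simulates nor mirrors it. Apply Lemma~\ref{lemma:Witness} to $N$ and to $N\circ T$, obtaining $\Theta_1$ and $\Theta_2$. Put $\Theta=\Theta_1\oplus\Theta_2$ and $\Phi=\Theta\circ N$. The first block shows that $\Phi$ is not completely positive, and the second shows the same for $\Phi\circ T$. For every state $\rho$ on $A^{\otimes n}$, covering gives a state $\sigma$ with
\[\Phi^{\otimes n}(\rho)=(\Theta\circ M)^{\otimes n}(\sigma)\ge0.\]
So $\Phi$ is a nontrivial tensor-stable positive map.

For the other direction, let $\Phi$ be any positive map with input $A$, scaled so that $\Phi^*(I)\le I$. Put
\[f(Z)=\tr\big((I-\Phi^*(I))Z\big),\qquad \Phi'=\Phi\oplus f.\]
Then $\Phi'$ preserves trace. Since $f$ is completely positive, $(\Phi')^{\otimes n}$ is positive whenever $\Phi^{\otimes j}$ is positive for all $j\le n$.

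Let $M$ be an informationally complete measurement on the output of $\Phi'$, that is, an injective channel with diagonal outputs. Put $N=M\circ\Phi'$. This map is positive and trace-preserving and has diagonal outputs, so it is also a measurement channel. By injectivity, $N^{\otimes n}(\rho)$ is an output state of $M^{\otimes n}$ exactly when $(\Phi')^{\otimes n}(\rho)\ge0$. Thus $M$ covers $N$ if and only if $\Phi$ is tensor-stable positive. Again by injectivity, $M$ simulates or mirrors $N$ if and only if $\Phi$ is trivial.
\end{proof}

\subsection{Comparison with classical channels}

Suppose $N$ measures its input in a basis $\{|x\rangle\}$. If $N(|x\rangle\langle x|)=M(\sigma_x)$ for all $x$, Eve simulates $N$ by measuring $x$ and preparing $\sigma_x$. Covering is then decided at length one, and we recover the criterion of \cite{tulai}. Quantum inputs behave differently.

\begin{corollary}\label{cor:Examples}
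\begin{enumerate}
\item If each use comes with an insecure qubit channel, so that the pair is $(N\otimes\id_2,M\otimes\id_2)$, then authentication is possible if and only if $M$ does not simulate $N$.
\item There are two pairs of qubit measurement channels, each with zero authenticated capacity, whose tensor product has positive authenticated classical capacity.
\item For every $n$, there is a pair with $C(N,M)=C(N)>0$ for which Eve can reproduce every output of $n$ uses of $N$ exactly.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, note that $N\otimes\id_2$ is distillable. A simulation of it by $M\otimes\id_2$ gives a simulation of $N$ by $M$ when we fix the extra input and discard the extra output. The converse is clear.

For part 2, let $M$ be an informationally complete qubit measurement. It simulates $M$ and mirrors $M\circ T$. However, $M\otimes M$ does not cover $M\otimes(M\circ T)$, because $M\otimes M$ is injective and $(\id\otimes T)(\omega)$ is not positive.

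For part 3, apply the construction in Proposition~\ref{prop:TSP} to the map $\Phi$ in part 2 of Theorem~\ref{thm:MHRW}. Its lower tensor powers are positive too, as we see by fixing some of the inputs. By part 1 of that theorem, it is not tensor-stable positive.

In parts 2 and 3 Alice's channel is not constant, so its classical capacity is positive.
\end{proof}

\section{Extensions}\label{sec:Extensions}

We first decide covering for Gaussian channels. Next, we compute the optimal forging probability on lossy links. Finally, we allow interaction and an adversary who acts on individual uses.

\subsection{Gaussian channels}\label{subsec:Gaussian}

A system of finitely many bosonic modes has a vector $\mathbf r$ of quadratures with $[\mathbf r_j,\mathbf r_k]=2i\Omega_{jk}$, where $\Omega$ is the standard symplectic matrix of the appropriate size. Its Weyl operators are $U(\xi)=\exp(i\xi^T\mathbf r)$. By a Gaussian channel we mean one of the form
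\[N^*(U(\xi))=e^{-\xi^TY\xi/2}\,U(X^T\xi),\]
with no constant displacement. A real matrix $X$ and a real symmetric matrix $Y$ define a channel if and only if $Y+i(\Omega-X\Omega X^T)\ge0$ \cite{gaussian}.

Let $N$ and $M$ be Gaussian channels with the same output modes, and with matrices $(X_N,Y_N)$ and $(X_M,Y_M)$. Put
\[\Delta=Y_N-Y_M,\qquad H_\pm=\Delta+i\big(X_M\Omega X_M^T\pm X_N\Omega X_N^T\big).\]

\begin{theorem}\label{thm:Gaussian}
The channel $M$ covers $N$ if and only if
\begin{enumerate}
\item $\ran X_N\subseteq\ran X_M$ and $\ran\Delta\subseteq\ran X_M$, and
\item $H_-\ge0$ or $H_+\ge0$.
\end{enumerate}
In that case every construction has error at least $1/2$. Otherwise, under any positive bound on Alice's mean photon number per use, the three authenticated capacities equal the ordinary ones. Eve's inputs are unrestricted.
\end{theorem}

\begin{proof}
\emph{The conditions imply covering.} Assume condition 1 and $H_-\ge0$. Let $X_M^+$ be the pseudoinverse of $X_M$, and let $\Pi=X_M^+X_M$ be the projector onto $\ran X_M^T$. For $\delta,s>0$, put
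\[K=X_M^+X_N,\qquad Y=X_M^+\Delta(X_M^+)^T+\delta\Pi+s(I-\Pi),\]
and let $H=Y+i(\Omega-K\Omega K^T)$. Condition 1 gives
\[X_MK=X_N,\qquad X_MHX_M^T=H_-+\delta X_MX_M^T.\]
Hence $\Pi H\Pi\ge\delta\Pi$. Taking a Schur complement, we see that $H\ge0$ for large $s$, so $(K,Y)$ defines a channel $\Lambda_\delta$.

The channel $M\circ\Lambda_\delta$ is $N$ followed by a random displacement whose covariance is proportional to $\delta$. Therefore $(M\circ\Lambda_\delta)^{\otimes n}(\rho)\to N^{\otimes n}(\rho)$ in trace norm as $\delta\to0$, for every $n$ and $\rho$.

If instead $H_+\ge0$, let $Z$ be the matrix that reverses all momenta. It describes transposition and satisfies $Z\Omega Z=-\Omega$. Eve uses the same construction with $X_NZ$ in place of $X_N$, and applies it to $\rho^T$.

\emph{Covering implies condition 1.} By covering, for every bounded self-adjoint operator $F$ on $B^{\otimes n}$,
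\begin{equation}\label{eq:Dual}
(M^*)^{\otimes n}(F)\ge0\quad\Longrightarrow\quad(N^*)^{\otimes n}(F)\ge0.
\end{equation}
Applying this to $\pm F$ with $n=1$ shows that the kernel of $M^*$ is contained in that of $N^*$.

Put $w_\xi=U(X_M^T\xi)$, and let $\mathcal U$ be the linear span of these operators. It is closed under products and adjoints, and it is the image under $M^*$ of the span of Bob's Weyl operators. So $\varphi\circ M^*=N^*$ defines a linear map $\varphi$ on $\mathcal U$, with
\[\varphi(w_\xi)=e^{-\xi^T\Delta\xi/2}\,U(X_N^T\xi).\]
This map is unital and preserves adjoints. By \eqref{eq:Dual}, $\varphi^{\otimes n}$ sends positive operators in $\mathcal U^{\otimes n}$ to positive operators.

If $X_M^T\xi_0=0$, then $\varphi(w_{\xi+\xi_0})=\varphi(w_\xi)$ for all $\xi$. Comparing norms gives $\Delta\xi_0=0$, and then setting $\xi=0$ gives $X_N^T\xi_0=0$. This is condition 1.

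\emph{Covering implies condition 2.} We will show that a failure of both inequalities is visible on a qubit. The Weyl relation $U(\xi)U(\zeta)=e^{-i\xi^T\Omega\zeta}U(\xi+\zeta)$ gives
\begin{equation}\label{eq:Defect}
\varphi(w_\xi^\dagger w_\zeta)=e^{\xi^TH_-\zeta}\,\varphi(w_\xi)^\dagger\varphi(w_\zeta)=e^{\xi^TH_+\zeta}\,\varphi(w_\zeta)\varphi(w_\xi)^\dagger.
\end{equation}
Suppose that neither $H_-$ nor $H_+$ is positive semidefinite. Fix a unit vector $\psi$ in Alice's input space and a complex vector $u$ with $u^\dagger H_-u<0$. Let $x=\sum_ju_jw_{he_j}$, where the $e_j$ are the coordinate vectors and $h>0$. By \eqref{eq:Defect},
\[\varphi(x^\dagger x)-\varphi(x)^\dagger\varphi(x)=\sum_{j,k}\overline{u_j}u_k\big(e^{h^2(H_-)_{jk}}-1\big)\,\varphi(w_{he_j})^\dagger\varphi(w_{he_k}).\]
Since $\varphi(w_{he_j})\psi\to\psi$ as $h\to0$, the expectation of this operator in $\psi$ is $h^2u^\dagger H_-u+o(h^2)$. The same reasoning applies to $H_+$. We obtain $x,y\in\mathcal U$ with
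\begin{equation}\label{eq:Schwarz}
\langle\psi|\varphi(x^\dagger x)|\psi\rangle<\|\varphi(x)\psi\|^2,\qquad
\langle\psi|\varphi(y^\dagger y)|\psi\rangle<\|\varphi(y)^\dagger\psi\|^2.
\end{equation}

Put $(x_1,x_2)=(I,x)$ and $(y_1,y_2)=(I,y)$. Define linear maps $V_1,V_2$ on $\mathbb C^2$ by
\[V_1|1\rangle=-\varphi(x)\psi,\qquad V_2|1\rangle=-\varphi(y)^\dagger\psi,\qquad V_1|2\rangle=V_2|2\rangle=\psi,\]
and define $\Phi_1,\Phi_2:\mathbb{M}_2\to\mathbb{M}_2$ by
\[\Phi_1(|p\rangle\langle q|)=V_1^\dagger\varphi(x_p^\dagger x_q)V_1,\qquad
\Phi_2(|p\rangle\langle q|)=V_2^\dagger\varphi(y_p^\dagger y_q)V_2.\]
Each is $\varphi$ composed on both sides with completely positive maps. Every tensor product of copies of $\Phi_1$ and $\Phi_2$ is therefore positive, so $\Phi_1\oplus\Phi_2$ is tensor-stable positive. On the other hand, \eqref{eq:Schwarz} gives
\begin{align*}
\sum_{p,q}\langle p|\Phi_1(|p\rangle\langle q|)|q\rangle&=\langle\psi|\varphi(x^\dagger x)|\psi\rangle-\|\varphi(x)\psi\|^2<0,\\
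\sum_{p,q}\langle p|\Phi_2(|q\rangle\langle p|)|q\rangle&=\langle\psi|\varphi(y^\dagger y)|\psi\rangle-\|\varphi(y)^\dagger\psi\|^2<0.
\end{align*}
Thus neither $\Phi_1$ nor $\Phi_2\circ T$ is completely positive. The map $\Phi_1\oplus\Phi_2:\mathbb{M}_2\to\mathbb{M}_4$ is then nontrivial, which contradicts Theorem~\ref{thm:MHRW}.

\emph{Capacities.} The proofs of Propositions~\ref{prop:Test} and~\ref{prop:Construction} hold in infinite dimensions, using the Hahn--Banach theorem and the spectral theorem. The inputs $\rho$ that violate covering at length $\ell$ form an open set, so we may choose one with finite mean photon number. Appending a fixed number of vacuum inputs to it brings it within Alice's bound.
\end{proof}

For example, take one-mode channels with $X_N=\sqrt{\eta_A}\,I$, $Y_N=y_AI$, $X_M=\sqrt{\eta_E}\,I$ and $Y_M=y_EI$, where $\eta_E>0$. By the theorem, authentication is possible exactly when
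\[y_A-y_E<|\eta_A-\eta_E|.\]
For pure loss, $y=1-\eta$, and the condition becomes $\eta_A>\eta_E$. Nonclassical light is necessary here. If Alice sends a mixture of coherent states, Eve imitates her by multiplying all amplitudes by $\sqrt{\eta_A/\eta_E}$. Squeezed light suffices: Alice can bring the variance of an output quadrature close to $1-\eta_A$, whereas Eve cannot bring it below $1-\eta_E$.

\subsection{The optimal forging probability for pure loss}\label{subsec:Loss}

Now give Alice an insecure quantum side channel of unlimited size. A test consists of her state on $A^{\otimes n}\otimes R$ and Bob's accepting effect on $B^{\otimes n}\otimes R$. The system $R$ travels without noise, for Alice and for Eve. The forging probability is the supremum of Bob's acceptance probability over Eve's states on $E^{\otimes n}\otimes R$.

\begin{proposition}\label{prop:Loss}
For pure-loss channels with $0<\eta_E<\eta_A<1$, the infimum of the forging probability over tests that use the channel $n$ times and never reject Alice is
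\[\left(\frac{1-\eta_A}{1-\eta_E}\right)^n.\]
\end{proposition}

\begin{proof}
Eve can prepare Alice's state and pass each signal mode through a quantum-limited amplifier of gain $\eta_A/\eta_E$. Together with her loss, this acts as a beam splitter of transmissivity $\eta_A$ with a thermal environment of mean photon number $(\eta_A-\eta_E)/(1-\eta_A)$. That thermal state is a mixture containing the vacuum with weight $\lambda=(1-\eta_A)/(1-\eta_E)$. Bob's state therefore contains the honest state with weight $\lambda^n$. This proves the lower bound.

For the upper bound, choose $0<s<1$ with $s^2\eta_A>\eta_E$. In each use, Alice prepares the two-mode squeezed state proportional to $\sum_js^j|j\rangle|j\rangle$ on a signal mode $a$ and a side mode $r$. It is annihilated by $a-sr^\dagger$. Bob receives $b=\sqrt{\eta_A}\,a+\sqrt{1-\eta_A}\,v$, with $v$ in the vacuum. He checks that the mode
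\[c=\frac{b-s\sqrt{\eta_A}\,r^\dagger}{\sqrt{1-s^2\eta_A}}\]
has no photons. Since $c$ annihilates the honest state, Alice always passes.

For Eve, $b=\sqrt{\eta_E}\,e+\sqrt{1-\eta_E}\,v$. Then $c=\sqrt g\,v+\sqrt{g-1}\,f^\dagger$, where
\[g=\frac{1-\eta_E}{1-s^2\eta_A}>1,\qquad f=\frac{\sqrt{\eta_E}\,e^\dagger-s\sqrt{\eta_A}\,r}{\sqrt{s^2\eta_A-\eta_E}},\qquad [f,f^\dagger]=1.\]
So $c$ is an output of a two-mode squeezer acting on $v$ and $f$. With $v$ in the vacuum, the effect of finding no photons in $c$ is $\sum_jg^{-j-1}|j\rangle\langle j|$ on the mode $f$, and it has norm $1/g$. The effect of passing all $n$ checks is a tensor power, with norm $g^{-n}$. This tends to $\lambda^n$ as $s\to1$.
\end{proof}

The two-way quantum capacity of a pure-loss channel is $-\log(1-\eta)$ \cite{plob}. Thus the optimal forging exponent is the difference between the two-way capacities of Alice's and Eve's links. A difference of capacities appears in \cite{ostrev} as an achievable rate.

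\subsection{Interaction and general three-party channels}

Let $W:ABE\to A'B'E'$ be any finite-dimensional channel with an input and an output for each party. It may include links in both directions, taps, correlated sources, and the option for Eve to replace a symbol. Fix a state $\alpha$ on $A$ that describes a silent Alice, and a state $\beta$ on $E$ that describes an absent Eve.

The resource $\mathcal W^n$ applies $W$ at $n$ fixed clock times. It uses $\alpha$ when Alice gives no input. Its filter inputs $\beta$ and discards $E'$. Between uses, Alice and Bob can communicate in both directions over an insecure quantum channel $\mathcal C$. This channel is controlled by Eve, and its filter forwards every message unchanged.

The ideal resource $\tilde{\mathcal A}^k$, with $k\ge1$, allows blocking:
\begin{enumerate}
\item At the start, Alice may input $m\in\{0,1\}^k$, which is shown to Eve.
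\item At the end, Bob receives $m$ if Alice gave an input and Eve has not blocked it, and $\bot$ otherwise.
\end{enumerate}
Its filter does not block. Define
\begin{align*}
W_0&=\tr_{E'}W(\,\cdot\otimes\beta):AB\to A'B',\\
W_1&=\tr_{A'}W(\alpha\otimes\cdot\,):BE\to B'E'.
\end{align*}
We call $W$ \emph{imitable} if there are a memory system $G$ and channels $\Lambda_1:A\to EG$ and $\Lambda_2:E'G\to A'$ such that
\[W_0=\Lambda_2\circ W_1\circ\Lambda_1,\]
with identity maps on the remaining systems understood.

\begin{theorem}\label{thm:Interactive}
Consider protocols in which Alice's converter does nothing when she has no message.
\begin{enumerate}
\item If $W$ is imitable, no such protocol constructs $\tilde{\mathcal A}^k$ from $\mathcal W^n\|\mathcal C$ within any $\epsilon<1/2$.
\item Otherwise, there is $c>0$ such that, for all $k$ and $t$, such a protocol constructs $\tilde{\mathcal A}^k$ within $2ke^{-ct}$ from $\mathcal C$ and $O(kt)$ uses of $W$.
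\end{enumerate}
A classical insecure channel suffices in part 2 if $W$ is classical, or if entanglement can be distilled from $W_0$ with two-way classical communication.
\end{theorem}

The protocol encodes the message in the set of uses in which Alice takes part. This device is familiar from \cite{maurerwolf,jiang} and from integrity codes \cite{icodes}.

\begin{proof}
For part 1, the distinguisher gives Alice no message. It runs her converter itself on a message $m$, applying $\Lambda_1$ before and $\Lambda_2$ after each use of $W$. Bob's interaction is exactly the honest one, so he outputs $m$ with probability at least $1-\epsilon$. In the ideal system he outputs $\bot$.

For part 2, we first describe a test on one use. Alice prepares a maximally entangled state on $RA$. She sends $R$ to Bob before the use, inputs $A$, and sends $A'$ after the use. Bob inputs half of a fresh maximally entangled state on $R'B$. If a system does not arrive on time, he substitutes a fixed state. With Eve absent, he ends up holding the Choi state $J$ of $W_0$.

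If Alice is silent in this use, Eve's most general strategy is to prepare a state on $REG$, deliver $R$, input $E$, and then produce $A'$ by a channel on $E'G$. Let $\mathcal K$ be the set of states that Bob can hold as a result. It is convex, since $G$ can record a random choice. It is compact, since we may take $G$ to be a purifying system for $RE$ of dimension $\dim R\cdot\dim E$, and absorb any other choice into the final channel.

If $J\in\mathcal K$, Eve's initial state has a maximally mixed marginal on $R$. It is then the Choi state of a channel $\Lambda_1$, and equality of Choi states shows that $W$ is imitable. Hence $J\notin\mathcal K$, and there is an effect $F$ with
\[\tr(FJ)=a>b=\max_{\kappa\in\mathcal K}\tr(F\kappa).\]

Divide $2kt$ uses into blocks of length $t$, labelled by $(j,v)\in\{1,\dots,k\}\times\{0,1\}$. To send $m$, Alice takes part in the blocks $(j,m_j)$ and is silent in the others. Bob measures $\{F,I-F\}$ after each use and before the next. A block passes if it has at least $(a+b)t/2$ successes. If exactly one block passes for each $j$, Bob outputs the corresponding string. Otherwise he outputs $\bot$.

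Consider a use in which Alice is silent, and condition on all earlier test results. Bob's pair on $R'B$ is fresh. We may include in $G$ every existing system other than $R$ and $E$, so the state he tests lies in $\mathcal K$. The number of successes in a silent block is therefore stochastically dominated by a binomial variable with parameters $t$ and $b$. That block passes with probability at most $e^{-ct}$, where $c=(a-b)^2/2$. With Eve absent, an active block fails with probability at most $e^{-ct}$. A union bound proves the first condition of Definition~\ref{def:Construction}.

For the second condition, the simulator learns whether Alice has a message, and its value. It runs both converters and the real resources internally, and blocks unless its copy of Bob outputs that message. The real and ideal systems differ only if Bob outputs a string that Alice did not send. This requires a silent block to pass, which has probability at most $2ke^{-ct}$.

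Finally, if $W$ is classical, measuring $R$ and $A'$ before sending them does not change $J$. If entanglement can be distilled from $W_0$, the parties distill a fixed number of pairs before each test and teleport $R$ and $A'$. With a constant number of extra uses per test, the honest success probability stays above $(a+b)/2$. The bound $b$ for silent uses still holds, since it allowed Eve full control of these systems. We then use the new honest probability in place of $a$.
\end{proof}

If $W$ is a classical source, imitability is the simulatability condition of \cite{maurerwolf}. If it emits a pure state of $A'B'E'$, it is imitable exactly when $\rho_{A'B'}$ has a symmetric extension to two copies of $A'$, because every extension can be produced from the purifying system. Thus, given copies of a distillable state whose purification Eve holds, and an unauthenticated classical channel, Alice can authenticate messages to Bob if and only if no such extension exists.

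\section{Conclusion and future work}\label{sec:Conclusion}

We have shown that, against an adversary who injects whole blocks, keyless authentication over a quantum channel is either impossible or can be added to error correction and secrecy at no cost in rate. We have given exact criteria involving a single channel use for quantum messages, for distillable channels, for qubit inputs and for Gaussian channels. For interactive protocols over general three-party channels we have settled feasibility under the assumptions of Theorem~\ref{thm:Interactive}, but not the best rate.

Several questions remain. First, is there a finite-dimensional channel that Eve can imitate at every block length without simulating or mirroring it? It would have to be undistillable and have input dimension at least three, and finding one is equivalent to finding a nontrivial tensor-stable positive map. Second, Corollary~\ref{cor:Examples} rules out a uniform bound on the number of uses that Alice must entangle. How does that number grow near the boundary of feasibility? Third, can the exponent of Proposition~\ref{prop:Loss} be reached without the side channel?

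\end{document}
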